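# A Sharp Threshold for the Near-Optimality of Minimum-Energy Vehicle Control Under a Speed-Dependent Safe Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Connected and automated vehicles (CAVs) are commonly controlled by minimizing the $L^2$-norm of their acceleration while keeping a safe distance that grows with speed. In this paper, we determine how much harsher this control can be than the gentlest safe one. We consider a double integrator with fixed exit time, free exit speed, an arbitrary preceding vehicle, and inactive speed and acceleration limits. Let $\rho>0$ be the time gap, and let the safety constraint be lifted $d$ seconds before the exit. If $d>\rho$, the minimum-energy control is within the factor $C=\max\{9/4,\ 5d/(3(d-\rho))\}$ of optimal in peak acceleration and in total speed variation. Divided by $C$, it costs no more than any safe control under every convex nondecreasing cost of the acceleration magnitude. No smaller factor works for all horizons. If $0<d\le\rho$, the worst-case factor grows as the square root of the horizon. If $d=0$, it is infinite on every horizon, in every $L^r$-norm with $r\ne2$.

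## I. Introduction

Coordinating CAVs at intersections and merging roadways is meant to replace stop-and-go driving with smooth motion. In a widely used architecture, an upper level assigns each vehicle an exit time, and the vehicle meets it with the control of least $L^2$-norm. This norm stands in for other quantities, such as discomfort, actuator demand, and fuel. It is therefore natural to ask what the resulting control guarantees under other measures of effort.

Much is known about how to compute this control. Malikopoulos, Cassandras, and Zhang [1] treated speed and acceleration limits, whose activation was later classified in [2], [3]. Malikopoulos and Zhao [4] added a rear-end constraint with a speed-dependent safe distance and a general preceding trajectory. Xiao and Cassandras [5] and Zhang and Cassandras [6] studied the same constraint with free exit time. The quality of acceleration-based objectives as surrogates for fuel has been assessed numerically, e.g., in [7], [8].

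The closest worst-case results come from approximation theory. Ciesielski [9] showed that orthogonal projection onto continuous linear splines has $L^\infty$-norm at most 3. Shadrin [10] obtained knot-independent bounds in every degree, proving a conjecture of de Boor. Lebair and Shen [11] gave uniform bounds for shape-constrained splines. Such results do not cover a speed-dependent safe distance. That constraint generates discontinuous splines whose jumps are tied to their changes of slope, and we will see that the corresponding projections need not be uniformly bounded.

A detail of [4] turns out to decide the matter. The problem there imposes the rear-end constraint until the follower exits. In the first two simulations the constraint becomes inactive early, while in the third it stays active until the preceding vehicle leaves the control zone. In this paper, we treat the time $d$ that remains after the constraint is lifted as a parameter. With inactive speed and acceleration limits, we show that a guarantee independent of the preceding vehicle and the horizon exists exactly when $d$ exceeds the time gap. Above this threshold we find the best constant for peak acceleration and total speed variation. At and below it we find the exact growth exponents in every $L^r$-norm.

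Section II states the model. Section III proves the results, Section IV gives a numerical example, and Section V discusses their scope.

## II. Problem Formulation

### A. Vehicle Model, Constraints, and Assumptions

We follow one vehicle, which enters the control zone at time $0$ and must leave it at time $T$:

$$
\dot p=v,\quad \dot v=u,\qquad p(0)=0,\quad v(0)=v^0,\quad p(T)=L. \tag{1}
$$

The position $p_k$ of the preceding vehicle is any given continuous function. We require

$$
p_k(t)-p(t)\ge\gamma+\rho\,v(t),\qquad t\in[0,T-d]. \tag{2}
$$

Here $\gamma$ is the standstill distance and $\rho>0$ is the time gap. The reaction constant of [4] is absorbed into these two parameters.

We call $d\in[0,T)$ the *release time*. The formulation in [4] has $d=0$. If the constraint is dropped when vehicle $k$ leaves the zone, then $d$ is the exit headway. In general we do not require $p_k(T-d)=L$.

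Let $\mathcal A$ be the set of *admissible* controls, namely those $u\in L^2[0,T]$ that satisfy (1) and (2). This set is closed and convex, and we assume it is nonempty. The minimum-energy control is

$$
u^*=\arg\min_{u\in\mathcal A}\ \frac12\int_0^Tu^2(t)\,dt. \tag{3}
$$

The complete problem in [4] also has the limits

$$
u_{\min}\le u(t)\le u_{\max},\qquad v_{\min}\le v(t)\le v_{\max}, \tag{4}
$$

where we take $u_{\min}<0<u_{\max}$ and $v_{\min}<v^0<v_{\max}$. Our upper bounds concern (3), so they apply to the complete problem whenever $u^*$ satisfies (4). Corollary 1 gives a sufficient condition for this. Our lower bounds hold with or without (4), as explained in Remark 3.

### B. The Worst-Case Ratio

For $1\le r\le\infty$, let $R_r=R_r(T,\rho,d)$ be the smallest constant, possibly infinite, such that

$$
\|u^*\|_r\le R_r\|u\|_r \tag{5}
$$

for all $v^0,L,\gamma,p_k$ and all $u\in\mathcal A$. Thus $R_2=1$, while $R_\infty$ compares peak accelerations and $R_1$ compares total variations of speed.

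## III. Analysis of the Minimum-Energy Control

### A. Reduction to a Projection

Define

$$
\ell(s)=T-s,\qquad a_t(s)=(t+\rho-s)\,\mathbf 1_{[0,t)}(s).
$$

With the inner product of $L^2[0,T]$, integration of (1) gives

$$
q_u(t):=p(t)+\rho v(t)=v^0(t+\rho)+\langle u,a_t\rangle,\qquad p(T)=v^0T+\langle u,\ell\rangle. \tag{6}
$$

For a finite set $Z\subset(0,T-d]$, let $\mathcal K_Z$ be the closed convex cone of functions

$$
\phi=\lambda\ell-\sum_{t\in Z}m_ta_t,\qquad \lambda\in\mathbb R,\quad m_t\ge0. \tag{7}
$$

The times with $m_t>0$ are the *knots* of $\phi$. The function $\phi$ is right-continuous and affine between knots, and it jumps up by $\rho m_t$ at the knot $t$.

Let $P_Z$ be the nearest-point projection of $L^2$ onto $\mathcal K_Z$. It is positively homogeneous and nonexpansive. If $\phi=P_Zg$, then

$$
\langle g-\phi,f\rangle\le0\ \ (f\in\mathcal K_Z),\qquad \langle g-\phi,\ell\rangle=0,\qquad \langle g-\phi,a_t\rangle=0\ \ \text{at every knot }t. \tag{8}
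$$

**Lemma 1.**

*(a) For every instance of (3), there are finite sets $Z_n\subset(0,T-d]$ and controls $u_n\to u^*$ in $L^2$ such that*

$$
\langle u_n,g\rangle\le\langle u,P_{Z_n}g\rangle\qquad\text{for all }g\in L^2,\ u\in\mathcal A. \tag{9}
$$

*(b) Let $\phi\in\mathcal K_Z$ and $u\in L^2$. Suppose that $u-\phi$ is orthogonal to $\ell$ and to $a_t$ for every knot $t$ of $\phi$. Then there is an instance in which $u$ is admissible and $u^*=\phi$.*

*Proof.* (a) Choose increasing finite subsets of $(0,T-d]$ with dense union. Let $u_n$ minimize the energy when (2) is imposed only on the $n$th subset. The feasible sets are closed and convex, and by continuity they decrease to $\mathcal A$. For $m\ge n$,

$$
\|u_m-u_n\|_2^2\le\|u_m\|_2^2-\|u_n\|_2^2,\qquad \|u_m\|_2\le\|u^*\|_2 .
$$

Hence $u_n$ converges to an element of $\mathcal A$ of norm at most $\|u^*\|_2$, which must be $u^*$.

The $n$th problem has finitely many affine constraints. The multiplier rule therefore gives $u_n\in\mathcal K_{Z_n}$, where $Z_n$ is its set of active times. By (6), $\langle u_n,f\rangle\le\langle u,f\rangle$ for $u\in\mathcal A$ and $f\in\mathcal K_{Z_n}$. Together with (8), this yields

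$$
\langle u_n,g\rangle\le\langle u_n,P_{Z_n}g\rangle\le\langle u,P_{Z_n}g\rangle .
$$

(b) Let $L$ be the common terminal position of $u$ and $\phi$. Take any continuous $p_k\ge\gamma+\max\{q_u,q_\phi\}$ with equality at the knots, where $q_u=q_\phi$. Both controls are admissible. By (6) and (7), every admissible $\tilde u$ satisfies $\langle\tilde u-\phi,\phi\rangle\ge0$, so $u^*=\phi$. ∎

The next lemma reduces all our upper bounds to the peak. Its truncation steps are standard in interpolation theory [12], [13].

**Lemma 2.** *Let $1/r+1/r'=1$, and let $Q_r$ be the supremum of $\|P_Zg\|_r$ over finite $Z\subset(0,T-d]$ and $g\in L^2$ with $\|g\|_r\le1$. Then $R_r=Q_r=R_{r'}$. If $R_\infty\le A<\infty$, then $R_r\le A^{|1-2/r|}$, and*

$$
\int_0^T\Phi\big(|u^*|/A\big)\,dt\le\int_0^T\Phi\big(|u|\big)\,dt \tag{10}
$$

*for every $u\in\mathcal A$ and every convex nondecreasing $\Phi:[0,\infty)\to\mathbb R$.*

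*Proof.* Hölder's inequality in (9) gives $R_r\le Q_{r'}$. Lemma 1(b), with $u=g$ and $\phi=P_Zg$, gives $Q_r\le R_r$. Thus $R_r\le Q_{r'}\le R_{r'}\le Q_r\le R_r$.

Now suppose $R_\infty\le A$, so that $Q_1=Q_\infty\le A$. Let $g_\tau$ be $g$ truncated to $[-\tau,\tau]$. Since $|P_Zg_\tau|\le A\tau$ and $P_Z$ is nonexpansive,

$$
\int(|P_Zg|-A\tau)_+^2\le\|P_Zg-P_Zg_\tau\|_2^2\le\int(|g|-\tau)_+^2 .
$$

For $2<r<\infty$, multiply by $\tau^{r-3}$ and integrate over $\tau>0$. This gives $A^{2-r}\|P_Zg\|_r^r\le\|g\|_r^r$. The bound for $r<2$ follows from $R_r=R_{r'}$.

Finally, let $\tau\ge0$, $E=\{|u^*|>A\tau\}$, and $g=\operatorname{sgn}(u^*)\mathbf 1_E$. Then $\|P_{Z_n}g\|_\infty\le A$ and $\|P_{Z_n}g\|_1\le A|E|$. Using $|u|\le(|u|-\tau)_++\tau$ in (9) and letting $n\to\infty$, we obtain

$$
\int_E|u^*|\le A\int(|u|-\tau)_++A\tau|E| .
$$

This is (10) for $\Phi(z)=(z-\tau)_+$. Every convex nondecreasing $\Phi$ is a constant plus a nonnegative mixture of such functions. ∎

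### B. Quantities Attached to a Knot

Fix $c\in(0,T-d]$, and put

$$
D=T-c,\qquad b=D-\rho,\qquad x=\frac{c}{c+2\rho}.
$$

The centroid $\bar s$ of the density $a_c$, and the value $w=a_c(\bar s)$, are

$$
\bar s=\frac{c(c+3\rho)}{3(c+2\rho)}=\frac{c(3-x)}6,\qquad w=\frac{c(3+x^2)}{6x}. \tag{11}
$$

The centroid increases with $c$ and lies in $[c/3,c/2)$. On $[0,c)$ we have $\ell=a_c+b$ and $s-\bar s=w-a_c$. Moreover,

$$
\int_0^c(s-\bar s)\,ds=\frac{c^2x}6,\qquad \int_0^c|s-\bar s|\,ds=\frac{c^2(9+x^2)}{36}. \tag{12}
$$

Let $\phi=P_Zg$ with $|g|\le1$. If $\phi$ has no knots, (8) gives $|\lambda|T^3/3\le T^2/2$, so $|\phi|\le3/2$. Otherwise $\phi$ is affine before its first knot $c$, and (8) gives

$$
\phi(\bar s)=\frac{\langle g,a_c\rangle}{\langle 1,a_c\rangle}\ge-1. \tag{13}
$$

For lower bounds with a single knot, suppose $b>0$ and define

$$
\psi=\ell-\Big(1+\frac bw\Big)a_c=
\begin{cases} b(s-\bar s)/w,& s<c,\\ T-s,& s\ge c.\end{cases}
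$$

This function belongs to $\mathcal K_{\{c\}}$ and is orthogonal to $a_c$. If $\langle u,a_c\rangle\le0\le\langle u,\psi\rangle$, Lemma 1(b) gives an instance in which $u$ is admissible and

$$
u^*=\frac{\langle u,a_c\rangle}{\|a_c\|_2^2}\,a_c+\frac{\langle u,\psi\rangle}{\|\psi\|_2^2}\,\psi. \tag{14}
$$

We have $|\psi|\le b$ on $[0,c)$. As $c/\rho\to\infty$,

$$
\psi(0)\sim-\frac b2,\qquad \int_0^c|\psi|\sim\frac{5bc}{12},\qquad \int_0^c\psi^2\sim\frac{b^2c}4. \tag{15}
$$

### C. Case 1: The Release Time Exceeds the Time Gap

**Theorem 1.** *Let $\rho<d<T$ and*

$$
C=\max\Big\{\frac94,\ \frac{5d}{3(d-\rho)}\Big\}.
$$

*For every preceding trajectory, the solution of (3) satisfies (10) with $A=C$, and $R_r\le C^{|1-2/r|}$ for $1\le r\le\infty$. For fixed $\rho$ and $d$, we have $R_1=R_\infty\to C$ as $T\to\infty$.*

*Proof.* Let $\phi=P_Zg$ with $|g|\le1$. By Lemma 2, the upper bounds follow from

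$$
-\frac94\le\phi\le\frac{5d}{3(d-\rho)}. \tag{16}
$$

We may assume that $\phi$ has a knot. Each knot $t$ satisfies $t+\rho<T$, so $a_t/\ell$ is nonincreasing on $[0,T)$. Hence $\phi/\ell$ is nondecreasing, and

$$
\phi\ge\phi(0)\,\ell/T. \tag{17}
$$

*Step 1: Estimates on the two sides of a knot.* Fix a knot $c$, and define

$$
N=\lambda b-\sum_{t>c}m_t(t-c),\qquad \eta=\int_0^c(g-\phi).
$$

On $[0,c)$ we have $a_t=a_c+(t-c)$ for $t\ge c$. Hence, for some constant $\sigma$,

$$
\phi=N+\sigma a_c-\sum_{t<c}m_ta_t\qquad\text{on }[0,c). \tag{18}
$$

The function $s-\bar s$ is orthogonal to $a_c$. Its inner product with $a_t$ is negative for $t<c$, because $a_t$ has a smaller centroid. Using $s-\bar s=w-a_c$, (8), and (12), we get

$$
w\eta=\int_0^c(s-\bar s)(g-\phi)\le\int_0^c(s-\bar s)g-\frac{Nc^2x}6. \tag{19}
$$

For a knot $t>c$, put $h=t-c$, so that $0<h<b$. Then $a_t(c)=h+\rho\ge Dh/b$, and

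$$
\int_c^T\ell a_t=h\Big(\rho D+\frac{bh}2-\frac{h^2}6\Big)\le h\Big(\rho D+\frac{b^2}3\Big)=h\,\frac{D^3-\rho^3}{3b}.
$$

Substituting these two inequalities in (7) gives

$$
\phi(c)\le\frac Db\,N,\qquad \int_c^T\ell\phi\ge\frac{D^3}{3b}\,N. \tag{20}
$$

Since $\ell=a_c+b$ on $[0,c)$, (8) also gives

$$
\int_c^T\ell\phi=\int_c^T\ell g+b\eta\le \frac{D^2}2+b\eta .
$$

With $\theta=b/D\in(0,1]$, it follows that

$$
N\le\frac32\,\theta+\frac{3\theta^2\eta}{D}. \tag{21}
$$

*Step 2: $N<5/3$ at every knot.* Suppose that $N\ge5/3$. By (12) and (19),

$$
w\eta\le \frac{c^2(1-x)(9-x)}{36}.
$$

Since $c(1-x)=2\rho x$, (11) yields

$$
\eta\le\rho\,\frac{x^2(9-x)}{3(3+x^2)}\le\frac{2\rho}3,
$$

where the last inequality is $7x^2-x^3\le6$ on $[0,1]$. As $\rho/D=1-\theta$, (21) gives

$$
N\le\tfrac32\theta+2\theta^2(1-\theta)\le\tfrac72\theta-2\theta^2\le\tfrac{49}{32}<\tfrac53,
$$

a contradiction.

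*Step 3: The upper bound in (16).* By (20) and Step 2, at every knot

$$
\phi(c)\le \frac{5D}{3(D-\rho)}\le \frac{5d}{3(d-\rho)} .
$$

The left limit at a knot is smaller, and $\phi(T)=0$. Pairing (17) with $\ell$ and using (8) gives $\phi(0)\le3/2$. The bound follows because $\phi$ is affine between knots.

*Step 4: The lower bound in (16).* By (17), it suffices to show that $\phi(0)\ge-9/4$. Let $c$ be the first knot. By (13), we may write $\phi(\bar s)=\epsilon-1$ with $\epsilon\ge0$. Then (18) gives

$$
-\phi(0)=(1+\kappa)(1-\epsilon)+\kappa N,\qquad \kappa=\frac{\bar s}w=\frac12-\frac{3(1-x)^2}{2(3+x^2)}.
$$

Suppose that $-\phi(0)>9/4$. Since $0<\kappa\le1/2$ and $N<5/3$, this requires

$$
N>\tfrac32,\qquad \epsilon<\tfrac1{18},\qquad \kappa>\tfrac{15}{32}.
$$

The quantity $\kappa$ increases with $x$ and equals $14/31<15/32$ at $x=2/3$. Hence $x>2/3$.

Let $G=(g+1)/2$, which takes values in $[0,1]$, and write $\int_0^cG=\omega c$. Since $a_c$ is decreasing, (13) gives

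$$
\frac\epsilon2\int_0^ca_c=\int_0^ca_cG\ge\int_{c-\omega c}^ca_c=\frac{\omega^2c^2}2+\rho\omega c\ge\omega^2\int_0^ca_c .
$$

Thus $\omega<1/6$. Using $s-\bar s\le2c/3$ in (19), we find

$$
w\eta\le2\int_0^c(s-\bar s)G-\frac{(N+1)c^2x}6<\frac{2c^2}9-\frac{5c^2}{18}<0 .
$$

Now (21) gives $N\le3/2$, a contradiction. This proves (16).

*Step 5: Sharpness.* First take $c=T-d$ and $u=\operatorname{sgn}(s-\bar s)$. Then

$$
\langle u,a_c\rangle=-\frac{c^2(3-x^2)}{36}<0,\qquad \langle u,\psi\rangle=\|\psi\|_1 .
$$

By (14) and (15), as $T\to\infty$,

$$
u^*(c)=\frac{d\,\|\psi\|_1}{\|\psi\|_2^2}\longrightarrow\frac{5d}{3(d-\rho)}.
$$

Next let $c\to\infty$ with $c/T\to0$, and take $u=\operatorname{sgn}(s-c)$. Then $\langle u,a_c\rangle<0$, and the first term of (14) tends to $-3/2$ at $s=0$. Also,

$$
\langle u,\psi\rangle\sim T^2/2,\qquad \|\psi\|_2^2\sim T^3/3,\qquad \psi(0)\sim-T/2 .
$$

Hence $u^*(0)\to-3/2-3/4=-9/4$.

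In both examples $\|u\|_\infty=1$, so $R_\infty\to C$. Lemma 2 gives $R_1=R_\infty$. ∎

The constant equals $9/4$ exactly when $d\ge27\rho/7$. In that range the extremal example brakes too hard at the entry. For smaller $d$, it accelerates too hard at the moment of release.

**Corollary 1.** *Let $d>\rho$. Suppose that there are $u,\tilde u\in\mathcal A$ with*

$$
C\|u\|_\infty\le\min\{u_{\max},-u_{\min}\},\qquad C\|\tilde u\|_1\le\min\{v_{\max}-v^0,\ v^0-v_{\min}\}.
$$

*Then $u^*$ satisfies (4), and so it also solves the problem with these limits.*

*Proof.* Apply Theorem 1 with $r=\infty$ and $r=1$, and use $|v^*(t)-v^0|\le\|u^*\|_1$. ∎

**Remark 1.** Suppose that (2) is imposed up to $T$, but the optimal trajectory satisfies it strictly on $[T-d,T]$ for some $d>\rho$. A small step from $u^*$ toward any control admissible for release time $d$ is then feasible. By convexity, $u^*$ also solves the problem with release time $d$, so the upper bounds of Theorem 1 apply to it.

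**Remark 2.** The proof also works for $\rho=0$ and gives $C=9/4$ for every $d\ge0$. A knot at $T$ can then be discarded, since $a_T=\ell$. The growth in the next two cases is therefore caused by the dependence of the safe distance on speed.

### D. Case 2: The Release Time Is Positive and at Most the Time Gap

From now on, let $\nu=|1/2-1/r|$.

**Theorem 2.** *Let $1\le r\le\infty$. For every $\rho>0$ and $0<d<T$, we have $R_r\le(36\,T/d)^{\nu}$. For fixed $0<d\le\rho$, we have $R_r=\Theta(T^\nu)$ as $T\to\infty$.*

*Proof.* Let $\phi=P_Zg$ with $|g|\le1$, and put $B=\sqrt{T/d}\ge1$. By Lemma 2, the upper bound follows from $|\phi|\le6B$. We may assume that $\phi$ has a knot.

Since $\|\phi\|_2\le\sqrt T$, the mean of $|\phi|$ over any interval of length $d$ is at most $B$. On $[T-d,T]$ we have $\phi=\lambda\ell$, so $|\lambda|d\le\sqrt3B$. Moreover, $\phi(s)+\lambda s$ is nondecreasing.

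Averaging over $[s,s+d]$ gives $\phi(s)\le B+|\lambda|d/2\le2B$ for $s\le T-d$. Hence $\phi\le2B$ everywhere. Averaging over $[s-d,s]$ gives $\phi(s)\ge-2B$ for $s\ge d$. At the first knot $c$ we have $2\bar s<c$, so (13) gives

$$
\phi(0)=2\phi(\bar s)-\phi(2\bar s)\ge-2-2B\ge-4B .
$$

Thus $\phi(s)\ge\phi(0)-|\lambda|d\ge-6B$ for $s<d$, as required.

For the lower bound, we may assume $r\ge2$, since $R_r=R_{r'}$. For large $T$, take

$$
b=\rho\sqrt{\rho/T},\qquad c=T-\rho-b\le T-d,\qquad u=\psi\,\mathbf 1_{[0,c)} .
$$

Then $\langle u,a_c\rangle=0$. By (15), $\langle u,\psi\rangle\to\rho^3/4$, while $\int_c^T\psi^2\to\rho^3/3$. So (14) gives $u^*=(3/7+o(1))\psi$. The interval $[c,T]$ keeps $\|u^*\|_r$ bounded away from zero, whereas

$$
\|u\|_r\le bT^{1/r}=\rho^{3/2}T^{-\nu}.\qquad ∎
$$

### E. Case 3: The Release Time Tends to Zero

**Theorem 3.** *Fix $T>0$, $\rho>0$, and $1\le r\le\infty$. Then $R_r=\Theta(d^{-\nu})$ as $d\downarrow0$. If $d=0$ and $r\ne2$, then $R_r=\infty$.*

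*Proof.* The upper bound is in Theorem 2, and we may again assume $r\ge2$. Put

$$
c=T-d,\qquad n=\lceil(T/d)^{3/2}\rceil,\qquad h=c/n,
$$

so that $h=\Theta(d^{3/2})$. Take $d$ small enough that $d,h<\rho$. Let $t_j=jh$ for $0\le j\le n$, and let $t_{n+1}=T$.

*The optimal control.* Starting from $\lambda_{n+1}=1$, define for $j=n,\dots,1$

$$
m_j=\lambda_{j+1}\,\frac{t_{j+1}-t_j}{\rho},\qquad \lambda_j=\lambda_{j+1}-m_j .
$$

Then $m_j>0$ and $0<\lambda_j\le1$. Let $\phi=\ell-\sum_{j=1}^nm_ja_{t_j}$. The identity

$$
\lambda_{j+1}(t_{j+1}-s)-m_j(t_j+\rho-s)=\lambda_j(t_j-s)
$$

shows, by backward induction, that $\phi(s)=\lambda_j(t_j-s)$ on $[t_{j-1},t_j)$. Hence $0\le\phi\le h$ on $[0,c)$, and $\phi=\ell$ on $[c,T]$. In particular,

$$
\|\phi\|_r\ge\tfrac12\,d^{1+1/r}. \tag{22}
$$

*A gentler control.* Let $y$ solve

$$
y+\rho\dot y=\sin^2(\pi t/h),\qquad y(0)=0,
$$

and put $\zeta=\ddot y\,\mathbf 1_{[0,c)}$. Since $\dot y(0)=0$,

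$$
\langle\zeta,a_{t_j}\rangle=y(t_j)+\rho\dot y(t_j)=0\quad(1\le j\le n),
$$

$$
\langle\zeta,\ell\rangle=y(c)+d\,\dot y(c)=\Big(1-\frac d\rho\Big)y(c).
$$

As $d\downarrow0$,

$$
y(c)=\frac1\rho\int_0^ce^{-(c-t)/\rho}\sin^2(\pi t/h)\,dt\longrightarrow\frac{1-e^{-T/\rho}}2>0 .
$$

Differentiating the equation gives $\dot y+\rho\ddot y=(\pi/h)\sin(2\pi t/h)$. Therefore $|\dot y|\le\pi/h$ and $|\zeta|\le2\pi/(\rho h)$.

Now define

$$
u=\phi\,\mathbf 1_{[0,c)}+\frac{d^3}{3\langle\zeta,\ell\rangle}\,\zeta .
$$

Since $\int_c^T\ell^2=d^3/3$, the difference $u-\phi$ is orthogonal to $\ell$. It is also orthogonal to $a_{t_1},\dots,a_{t_n}$. By Lemma 1(b), there is an instance with $u^*=\phi$ and $u\in\mathcal A$. Moreover,

$$
\|u\|_\infty=O(h+d^3/h)=O(d^{3/2}).
$$

Together with (22), this gives $R_r=\Omega(d^{-\nu})$.

Finally, $R_r=Q_r$ is nonincreasing in $d$. It is therefore infinite at $d=0$ when $\nu>0$. ∎

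**Remark 3.** The lower bounds need neither large accelerations nor nonsmooth preceding trajectories. Approximate $p_k$ by a decreasing sequence of smooth functions. The comparison control $u$ stays admissible, and the optimal controls converge in $L^2$ as in Lemma 1(a). By lower semicontinuity of the norms, the ratio falls by an arbitrarily small amount.

Next, multiply $u$, $L-v^0T$, and $p_k(t)-\gamma-v^0(t+\rho)$ by a small positive factor. By (6), this scales $u^*$ by the same factor and leaves the ratio unchanged. The comparison controls can be taken bounded, and then the optimal controls are bounded by Theorem 2. For $d=0$, use the examples with small positive $d$, raising $p_k$ after the last knot so that (2) is strict near $T$, as in Remark 1. A small enough factor then makes both vehicles satisfy (4) strictly.

## IV. Numerical Results

The effect is visible in ordinary driving. We evaluate the first example of Step 5 with a horizon and zone length close to those in [4]. Let $T=26$ s, $v^0=12$ m/s, $\rho=1.5$ s, and $d=2$ s. Then $c=24$ s and $\bar s=76/9$ s.

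The comparison control brakes at $0.4$ m/s² until $\bar s$ and then accelerates at $0.4$ m/s². It reaches $L\approx300.08$ m at time $T$. The preceding vehicle travels at a constant $11$ m/s and leaves the zone at $24$ s, so it starts about $36$ m ahead. We take $\gamma=74/9\approx8.22$ m. Formula (14) gives, in m/s²,

$$
u^*(t)\approx\begin{cases}-0.232+0.0223\,t,& 0\le t<24,\\ 0.673\,(26-t),& 24\le t\le26.\end{cases}
$$

For both controls, the slack in (2) starts at $9.86$ m and vanishes only at $24$ s. Its only interior local minimum is $9.66$ m for the comparison control and $8.59$ m for $u^*$. Lemma 1(b) therefore applies.

When the preceding vehicle exits, the minimum-energy control jumps from $0.30$ to $1.35$ m/s². This is $3.37$ times the peak of the comparison control, against the horizon-independent bound $C=20/3$. It also exceeds the limit of $1$ m/s² used in [4], although the same schedule can be met safely with $0.4$ m/s².

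## V. Concluding Remarks and Discussion

In this paper, we determined when the minimum-energy control (3) is near-optimal for other measures of effort under a speed-dependent safe distance. A guarantee uniform in the preceding trajectory and the horizon exists exactly when the release time exceeds the time gap. For peak acceleration and total speed variation, the best such constant is $\max\{9/4,\ 5d/(3(d-\rho))\}$. When the constraint ends at the preceding vehicle's exit, the upper-level scheduler sets this guarantee through the exit headway. A headway of $2\rho$ gives $10/3$, and a headway of $27\rho/7$ already gives $9/4$.

The upper bounds do not cover solutions that are altered by the speed or acceleration limits. Nor do they cover fuel models that depend on speed or on the sign of the acceleration. For $d<\rho$, we found the growth rate in $T$ and in $d$ separately, and the joint dependence remains open.
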